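# Recursive Asymptotic Regression Attains the Known-Variance Risk in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic regression estimates a density or a Poisson intensity by weighted least squares, with a weight that depends on the unknown parameter. We determine the finite-sample cost of estimating that weight in linear inverse problems. The parameter lies in a known compact convex class whose image under the operator has an integrable envelope. The observed density may vanish.

A recursion of order log log n fits, on separate portions of the data, produces one weight that serves for every quadratic loss. At each parameter value, the risk of the resulting estimator is at most the minimax affine risk of a Gaussian regression with known variance, apart from a factor close to one for splitting the data. That variance is the true density plus a constant multiple of its own standard error. No logarithmic factor appears.

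We show that no estimator can dispense with the standard-error term in general. We also give conditions under which the estimator is locally minimax, up to constants, for all continuous linear functionals at once.

## 1. Asymptotic Regression with Estimated Weights

### 1.1 Background

Least squares is most accurate when each observation is weighted by the reciprocal of its variance. For counts the variance equals the mean, so the correct weight is unknown. The usual remedy is to fit, take the fit as the variance, and fit again. In regular finite-dimensional regression, estimated weights cost nothing to first order. See Carroll, Wu, and Ruppert [3] and Robinson [17].

The report [1] develops this remedy for densities, Poisson intensities, and inverse problems under the name *asymptotic regression* (AR). Its Theorem 2.4 concerns the optimality of two iterations in a regular parametric model. Its nonparametric rates, in Theorem 3.11, are for direct observations and presuppose the true weight. The nonparametric recursion and the analysis of inverse problems are both set aside there, in sections 3.1.3 and 3.2.

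The difficulty arises where the density is small. The relative error of a fit need not be small in such places, and least squares relies most heavily on the places where the variance has been underestimated. Nor can one appeal to the Gaussian equivalence theorem of Nussbaum [11], since equivalence fails for small densities (Ray and Schmidt-Hieber [15]).

### 1.2 Introduction

We make the following assumptions throughout. Integrals are taken with respect to $\mu$ unless another measure is shown.

1. $(\mathcal X,\mu)$ is a $\sigma$-finite standard Borel space. The known class $\mathcal F$ is a compact, convex, metrizable subset of a Hausdorff locally convex space.
2. $K$ is a known linear map from the span of $\mathcal F$ to measurable functions on $\mathcal X$, and $f\mapsto Kf(x)$ is continuous on $\mathcal F$ for each $x$.
3. The envelope $G(x)=\max_{f\in\mathcal F}|Kf(x)|$ satisfies $B=\int G<\infty$.

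The true parameter $f\in\mathcal F$ has $g=Kf\ge0$. Other members of $\mathcal F$ need not have nonnegative images. We observe either a Poisson process with intensity $ng$ or, when $\int g=1$, a random sample of size $n$ from $g$.

The object of estimation is $Lf$, where $L$ is a linear map into a separable Hilbert space $\mathbb Y$ and is bounded on $\mathcal F$. The loss is the squared norm. Thus $Lf$ may be a point value, a probability, or the whole function $f$.

The closest earlier results are of two kinds. Donoho and Liu [6], Juditsky and Nemirovski [8], and Polyanskiy and Wu [13] show that affine estimators of a real functional are nearly minimax over convex classes. Their guarantees concern the worst case and do not improve where $g$ is small.

Bounds that do improve there are given by Patschkowski and Rohde [12], Ray and Schmidt-Hieber [14], and Reynaud-Bouret and Rivoirard [16]. These concern kernel or wavelet procedures and carry logarithmic factors. They also adapt to unknown smoothness, which we do not attempt. Hohage and Werner [7] survey regularization for Poisson data.

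Our main result, Theorem 2.2, is a bound at each $f$, for every operator and class satisfying (1)–(3) and every quadratic loss.

Several ingredients are borrowed. The duality in Lemma 4.1 is Donoho's [5]. Our fixed-point weights resemble Lewis weights, and their contraction property is like that used by Cohen and Peng [4]. Zhou and Gu [19] bound regression variances below by a measure of uncertainty. The stability of strongly convex minimizers is a standard tool (Bousquet and Elisseeff [2]). The new step is Lemma 4.3, which shows that a margin of a fixed number of standard errors compensates, on average, for optimizing against an estimated variance.

Section 2 presents the main results, and section 3 gives applications. Proofs are deferred to section 4.

### 1.3 Regression with Known Variance

Put $\mathcal D=(\mathcal F-\mathcal F)/2$ and

$$\omega(x)=\max_{v\in\mathcal D}|Kv(x)|,\qquad G_0(x)=\max\Big\{0,\ \min_{f'\in\mathcal F}Kf'(x)\Big\}.$$

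Then $\omega\le G$ and

$$G_0\le g\le G\le G_0+2\omega. \tag{1.1}$$

Where $\omega=0$, the value of $g$ is known and the observations say nothing about $f$. We delete those points from $\mathcal X$. This changes none of the risks defined below.

A *weight* is an integrable function $h$ with $h\ge cG$ for some $c>0$. It plays the part of a variance in the Gaussian regression

$$dY=Kf\,d\mu+\sqrt{h/n}\;dW. \tag{1.2}$$

For $\Psi\in L_2(G\mu;\mathbb Y)$, the affine estimator $c+\int\Psi\,dY$ has variance $n^{-1}\int|\Psi|^2h$. With the best intercept, its maximum squared bias is

$$b_L(\Psi)=\min_{c\in\mathbb Y}\ \sup_{f'\in\mathcal F}\Big|c+\int\Psi\,Kf'-Lf'\Big|^2 ,$$

a continuous convex function of $\Psi$. The minimax affine risk in (1.2) is therefore

$$V_h^n(L)=\inf_\Psi\Big\{\frac1n\int|\Psi|^2h+b_L(\Psi)\Big\}. \tag{1.3}$$

For a weight $h$, the infimum is attained by a unique $\Psi$. We call this $\Psi$, with its best intercept, the *optimal rule* for $(L,h,n)$. For a real functional, $V_h^n$ is at most $5/4$ times the minimax risk over all estimators in (1.2); see [5].

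The risk (1.3) increases with $h$ and depends only on $h/n$. Moreover,

$$V^n_{\theta h}\le\theta\,V^n_h\qquad(\theta\ge1). \tag{1.4}$$

The *standard error* $s_h^n(x)$ is the square root of $V_h^n$ for the functional $f\mapsto Kf(x)$. Taking $\Psi=0$ shows that $s_h^n\le\omega$.

**Definition (Oracle Weight).** For $\tau>0$, the oracle weight $h_\tau$ is the solution of

$$h=g+\tau\,s_h^n. \tag{1.5}$$

Lemma 4.2 shows that the solution exists, is unique, and lies below every weight $h$ with $h\ge g+\tau s_h^n$. It is close to $g$ wherever $g$ can be estimated with small relative error.

**Example (Penalized AR Estimation).** Let $\mathcal F$ be a ball of radius $R$ about $f_c$ in a separable Hilbert space, with the weak topology. Write $Kf(x)=\langle f,\varphi(x)\rangle$ and $A_h=\int\varphi\otimes\varphi/h$. By Lemma 4.1, the optimal rule for a real functional $\ell$, applied to a point process $N$, yields $\ell(\hat f)$. Here $\hat f$ minimizes

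$$-\frac1n\int\frac{Kf}{h}\,dN+\frac12\int\frac{(Kf)^2}{h}+\frac{\|f-f_c\|^2}{2nR^2}.$$

This is the AR functional of [1, section 3.2], with a fixed penalty norm and without the positivity constraint. In this case

$$V_h^n(\ell)=\langle\ell,(nA_h+R^{-2})^{-1}\ell\rangle .$$

### 1.4 The Recursive Estimator

Fix $0<\varepsilon<1$ and put

$$J=\lceil\log_2\log_2(3+nB)\rceil,\qquad n_j=2^{j-J}\varepsilon n\quad(0\le j\le J).$$

By thinning, we extract from the Poisson data independent processes $N_0,\dots,N_{J-1}$ with intensities $n_jg$. We also extract an independent process $N'$ with intensity $n'g$, where $n'=(1-\varepsilon)n$.

**Definition (Recursive AR Estimator).** Start with $m_0=G$. Given $m_j$, let $h_j$ solve

$$h_j=m_j+3s^{n_j}_{h_j},$$

and write $s_j=s^{n_j}_{h_j}$. For $j<J$, let $(c_x,\psi_x)$ be the optimal rule for estimating $Kf(x)$ with weight $h_j$ and size $n_j$. Summing over the points $X_i$ of $N_j$, set

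$$\hat g_j(x)=c_x+\frac1{n_j}\sum_i\psi_x(X_i),\qquad \sigma_j(x)^2=s_j(x)^2+\frac1{n_j^2}\sum_i\psi_x(X_i)^2,$$

$$m_{j+1}=\max(\hat g_j,G_0)+3\sigma_j .$$

The estimated weight is $\hat h=h_J$. With $(\hat c,\hat\Psi)$ the optimal rule for $(L,\hat h,n')$, the estimator of $Lf$ is

$$\hat L=\hat c+\frac1{n'}\int\hat\Psi\,dN' .$$

Each new weight is thus the previous fit plus a margin of standard errors. Once $m_j$ is known, the equation for $h_j$ involves no further data. It is solved by an iteration that halves the logarithmic error at every pass. The count $J$ refers to fits to the data and does not include these passes.

For a random sample, take $\varepsilon<1/2$ and reserve $\lfloor2\varepsilon n\rfloor$ observations. Draw independent Poisson sizes with means $n_0,\dots,n_{J-1}$ and form the $N_j$ from the reserve. If the reserve is too small, put $\hat h=h_0$. The remaining $n'=n-\lfloor2\varepsilon n\rfloor$ observations form $N'$.

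## 2. Properties of the Estimator

### 2.1 Risk Bounds

From now on, $h^\circ$ denotes the oracle weight with $\tau=20/\sqrt\varepsilon$. The first theorem concerns the weight alone.

**Theorem 2.1.** *Consider the Poisson model under assumptions (1)–(3).*

*(a) $E\hat h(x)\le h^\circ(x)$ for every $x$.*

*(b) Let $a>0$, and let $b\ge0$ be any fixed continuous convex function on $L_2(G\mu;\mathbb Y)$. If $\hat\Psi$ minimizes $a\int|\Psi|^2\hat h+b(\Psi)$, then*

$$E\int|\hat\Psi|^2g\ \le\ E\int|\hat\Psi|^2\hat h .$$

*Consequently,*

$$E\Big[a\int|\hat\Psi|^2g+b(\hat\Psi)\Big]\le\min_\Psi\Big\{a\int|\Psi|^2h^\circ+b(\Psi)\Big\}. \tag{2.1}$$

Part (b) does not assert that $\hat h\ge g$. The weight may fall short in many places, but no such convex procedure is misled on average. This is what allows a constant margin in place of a logarithmic one.

Define the splitting factor

$$\kappa=\frac1{1-\varepsilon}\quad\text{(Poisson process)},\qquad \kappa=\frac{1+(1+nB)e^{-\varepsilon n/3}}{1-2\varepsilon}\quad\text{(random sample)}.$$

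**Theorem 2.2.** *Under assumptions (1)–(3), for every $n$, every $f\in\mathcal F$ with $Kf\ge0$, and every $L$ as in section 1.2,*

$$E\,|\hat L-Lf|^2\ \le\ \kappa\,V^n_{h^\circ}(L).$$

In the Hilbert space example, one fit $\hat f$ serves all real functionals. The theorem then becomes an operator inequality of Gauss–Markov type:

$$E\,(\hat f-f)\otimes(\hat f-f)\ \preceq\ \kappa\,(nA_{h^\circ}+R^{-2})^{-1}.$$

The benchmark is the best affine rule. For vector-valued $L$ and some classes, nonlinear rules can do better even in model (1.2), and we make no claim about them. We also do not claim that order $\log\log n$ fits are necessary.

### 2.2 Optimality

The next theorem compares the estimator with all estimators in the original experiment. The comparison takes place on the subclasses

$$\mathcal F(h)=\{f'\in\mathcal F:\ 0\le Kf'\le2h\}.$$

**Theorem 2.3.** *Let $0<\lambda\le1$, and let $h$ be a weight with $\lambda s_h^n\le h$.*

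*(a) For every $L$ and every true parameter in $\mathcal F(h)$,*

$$E|\hat L-Lf|^2\le\kappa\Big(4+\frac{400}{\varepsilon\lambda^2}\Big)V_h^n(L).$$

*(b) Suppose also that $h=Kf_0$, where $f_0+\lambda\mathcal D\subset\mathcal F$. In the case of a random sample, suppose that $\int Kf'=1$ throughout $\mathcal F$. Let $\ell$ be a real linear functional that is continuous on $\mathcal F$. Then every estimator of $\ell(f)$ has maximum risk over $\mathcal F(h)$ at least $\lambda^2V_h^n(\ell)/22$.*

The estimator depends on neither $h$ nor $\lambda$. It is therefore minimax up to constants on all the subclasses in (b) simultaneously.

One might hope to replace $h^\circ$ by $g$ in Theorem 2.2. An example of the Neyman–Scott type [10] rules this out. For this statement we extend the notation by putting $h_\tau=g$ when $\tau=0$.

**Theorem 2.4.** *For each integer $M\ge16$ there are a Poisson model satisfying (1)–(3) and a real functional $\ell$ with the following property. For every estimator $\tilde\ell$ there is a parameter $f$ at which*

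$$E(\tilde\ell-\ell(f))^2\ge\frac1{1200M}\qquad\text{and}\qquad V^n_{h_\tau}(\ell)\le\frac{8(\tau^2+M^{-1/2})}{M}\quad\text{for all }\tau\ge0 .$$

Thus, in a bound valid for all models, $\tau$ cannot be zero or tend to zero, even at the price of a constant factor.

## 3. Applications

### 3.1 Inverse Problems

Let $T$ be uniform on $[0,1]^d$, and let $X$ be generated from $T$ by an arbitrary Markov kernel into a standard Borel space. Let $\mu$ be the law of $X$, and put $Kf(x)=E[f(T)\mid X=x]$. If instead $T$ has density $f$, then $X$ has $\mu$-density $Kf$.

This covers deconvolution with any error law, censoring, and Wicksell's corpuscle problem, where $T$ is the size-biased radius. Assumptions (1)–(3) hold for every compact convex $\mathcal F\subset C([0,1]^d)$.

**Corollary 3.1.** *In this setting, suppose that $\min f>0$, and fix $\varepsilon$. There is a sequence $\eta_n\to0$, not depending on $L$, such that*

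$$E|\hat L-Lf|^2\le\kappa(1+\eta_n)V_g^n(L).$$

For functionals estimable at the parametric rate, positivity is not needed.

**Corollary 3.2.** *Assume (1)–(3), and fix $f$ and $\varepsilon$. Suppose that $Lf'=c+\int\Psi_0Kf'$ on $\mathcal F$ for some $c\in\mathbb Y$ and $\Psi_0\in L_2(G\mu;\mathbb Y)$. Then*

$$\limsup_{n\to\infty}\ \frac n\kappa\,E|\hat L-Lf|^2\le\int|\Psi_0|^2g .$$

The estimator is not given $\Psi_0$. It attains the smallest variance among all such representations, up to $\kappa$. This is a counterpart of [1, Theorem 2.4] for linear models of any dimension, including their boundary points.

### 3.2 Densities with Zeros

Let $\mathcal X$ be the $d$-dimensional torus with Lebesgue measure. Suppose that, for some $0<\gamma\le2$ and all $f'\in\mathcal F$,

$$|Kf'(x+y)+Kf'(x-y)-2Kf'(x)|\le C_0|y|^\gamma. \tag{3.1}$$

This holds for a Hölder ball of order $\gamma$, observed directly or after convolution with any error law. Put $\delta=n^{-\gamma/(\gamma+d)}$, and take $n$ large enough that $\delta\le1/2$.

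**Corollary 3.3.** *Assume (1)–(3) and (3.1). For every $L$,*

$$E|\hat L-Lf|^2\le C\kappa\,V^n_{g+\delta}(L),$$

*where $C$ depends only on $C_0,\gamma,d,\varepsilon$.*

*Suppose further that $Kf_1\equiv1$ for some $f_1\in\mathcal F$, and that $f+\lambda\mathcal D$ and $f_1+\lambda\mathcal D$ lie in $\mathcal F$ for some $\lambda>0$. For a random sample, suppose that $\int Kf'=1$ throughout $\mathcal F$. Then, for every continuous real linear functional $\ell$, the minimax risk over $\mathcal F(g+\delta)$ is at least $cV^n_{g+\delta}(\ell)$, where $c>0$ depends only on $C_0,\gamma,d,\lambda$. The estimator attains this order on that subclass.*

For direct estimation of $g(x)$, a box kernel in (1.3) gives the mean squared error bound

$$C\kappa\big\{(g(x)/n)^{2\gamma/(2\gamma+d)}+n^{-2\gamma/(\gamma+d)}\big\}.$$

Up to logarithms, this is the rate found in [12] and [14]. The corollary gives the corresponding local risk for every continuous linear functional, with direct or indirect observations.

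## 4. Technical Details

### 4.1 Properties of Weights

Let $\|u\|$ denote the gauge of $\mathcal D$ on its span. We omit the superscript $n$ when the size is clear. For a real functional $\ell$,

$$b_\ell(\psi)=\max_{v\in\mathcal D}\Big(\ell(v)-\int\psi Kv\Big)^2 .$$

**Lemma 4.1.** *Let $h$ be a weight, and let $\ell$ be real, linear, and continuous on $\mathcal F$. Put*

$$F_h(u)=2\ell(u)-n\int\frac{(Ku)^2}h-\|u\|^2 .$$

*Then*

$$V_h(\ell)=\max_uF_h(u)=\max_{v\in\mathcal D}\frac{\ell(v)^2}{1+n\int(Kv)^2/h}. \tag{4.1}$$

*If $u$ maximizes $F_h$, then the optimal rule has $\psi=nKu/h$, and*

$$V_h(\ell)=\ell(u)=n\int\frac{(Ku)^2}h+\|u\|^2,\qquad |Ku|\le V_h(\ell)^{1/2}s_h. \tag{4.2}$$

Applying (4.1) to point evaluation gives

$$s_h^2\ge\frac{\omega^2}{1+n\int\omega^2/h}. \tag{4.3}$$

The last maximum in (4.1) may be taken as a supremum over a countable dense set, and a maximizer may be selected measurably. Hence $s_h(x)$, $c_x$, and $\psi_x(y)$ are jointly measurable in their arguments and the data.

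**Lemma 4.2.** *Let $\tau>0$, and let $m$ be measurable with $G_0\le m\le CG$ for some $C$. There is a unique weight $h$ with $h=m+\tau s_h$. Every weight $h'$ with $h'\ge m+\tau s_{h'}$ satisfies $h\le h'$.*

**Lemma 4.3.** *In the Poisson model, let $0\le j\le J$. With $a$ and $b$ as in Theorem 2.1, let $\Psi$ minimize $a\int|\Psi|^2h_j+b(\Psi)$. Then*

$$E\int|\Psi|^2g\le E\int|\Psi|^2h_j .$$

We use the Mecke equation [9, Theorem 4.1]. For a Poisson process $N$ with finite intensity measure $\Lambda$ and points $X_i$, it states that

$$E\sum_i\Phi(X_i,N-\delta_{X_i})=\int E\,\Phi(y,N)\,\Lambda(dy)$$

whenever $\Phi$ is nonnegative or the right side converges absolutely.

We also use the two-point bound. If two laws $P_0,P_1$ have target values a distance $\Delta$ apart, then the larger of the two mean squared errors is at least

$$\frac{\Delta^2}4\int\min(dP_0,dP_1)\ \ge\ \frac{\Delta^2}8\,e^{-\mathrm{KL}(P_1,P_0)}. \tag{4.4}$$

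The last inequality is Lemma 2.6 of Tsybakov [18].

### 4.2 Proofs

**Proof of Lemma 4.1.** Since $F_h(u)\le2C\|u\|-\|u\|^2$, we may maximize over a fixed multiple of $\mathcal D$. This set is compact, and $F_h$ is upper semicontinuous on it. So a maximizer $u$ exists. Varying its scale gives

$$F_h(u)=\ell(u)=n\int(Ku)^2/h+\|u\|^2 .$$

Put $\psi=nKu/h$, a bounded function. For $v\in\mathcal D$ and $t>0$, we have $F_h(u+tv)\le F_h(u)$ and $\|u+tv\|\le\|u\|+t$. Letting $t\downarrow0$ gives $\ell(v)-\int\psi Kv\le\|u\|$. As $\mathcal D$ is symmetric, $b_\ell(\psi)\le\|u\|^2$. Therefore

$$V_h(\ell)\le\frac1n\int\psi^2h+b_\ell(\psi)\le F_h(u).$$

Conversely, for any $\psi'$ and $u'$,

$$2\ell(u')=2\int\psi'Ku'+2\Big(\ell(u')-\int\psi'Ku'\Big)\le\frac1n\int\psi'^2h+n\int\frac{(Ku')^2}h+b_\ell(\psi')+\|u'\|^2 .$$

Hence $F_h(u')\le V_h(\ell)$. This proves the first equality in (4.1) and the optimality of $\psi$. The second equality follows on writing $u'=tv$ with $v\in\mathcal D$ and maximizing over $t$.

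Finally, apply the first equality to the functional $Kf(y)$ and to the multiples of $u$. We obtain $2tKu(y)-t^2V_h(\ell)\le s_h(y)^2$ for all real $t$, which is the last assertion in (4.2). ∎

**Proof of Lemma 4.2.** The measurable functions lying between two positive multiples of $G$ form a complete metric space under $\sup|\log(h/h')|$. By (1.1), (4.3), and $s_h\le G$, the map $h\mapsto m+\tau s_h$ preserves this space. Any solution belongs to it.

If $h\le\theta h'$ with $\theta\ge1$, then (1.4) gives

$$m+\tau s_h\le\sqrt\theta\,(m+\tau s_{h'}).$$

So the map is a contraction with constant $1/2$, and it has a unique fixed point $h$.

For $h'$ as in the statement, let $\theta=\sup h/h'$, which is finite. If $\theta>1$, the same display gives $h\le\sqrt\theta\,h'$, a contradiction. ∎

**Proof of Lemma 4.3.** The case $j=0$ is immediate because $h_0\ge G\ge g$. For $j\ge1$, condition on $N_0,\dots,N_{j-2}$, so that only $N=N_{j-1}$ is random. Write

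$$\hat g=\hat g_{j-1},\quad \sigma=\sigma_{j-1},\quad m=m_j,\quad h=h_j,\quad s=s_j,\quad r=\sigma+s .$$

Let $k_i(x)=\psi_x(X_i)/n_{j-1}$ be the contribution of $X_i$ to $\hat g(x)$. A superscript $i$ marks a quantity recomputed with $X_i$ deleted.

Since $h_{j-1}\ge3s_{j-1}$, inequality (4.2) gives the first of the following relations. The others follow from the definitions.

$$|k_i|\le\frac{s_{j-1}}3\le\frac\sigma3,\qquad \sum_ik_i^2\le\sigma^2,\qquad h\ge3r,\qquad h\ge\hat g+3r. \tag{4.5}$$

The bias of $\hat g$ is at most $s_{j-1}\le r$ in absolute value. Therefore

$$g-h\le(E\hat g-\hat g)-2r. \tag{4.6}$$

All conditional expectations below are finite. Indeed, $h\ge cG$ with $c$ not depending on $N$, and $a\int|\Psi|^2h\le b(0)$. So $\int|\Psi|^2G$ is bounded. Also, $|\hat g|$ and $h$ are at most $C(1+N(\mathcal X))G$.

*Step 1: the effect of one point on the weight.* We have $3(\sigma-\sigma^i)\le3k_i^2/\sigma\le|k_i|$. Since $m\ge3\sigma$,

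$$|m-m^i|\le2|k_i|\le\tfrac29\,m .$$

Put $q=7/9$. By (1.4) and the comparison in Lemma 4.2,

$$qh\le h^i\le\tfrac{11}9h .$$

Define

$$D=\Big(\sum_i(h-h^i)^2\Big)^{1/2},\qquad \rho=\sup_x\frac{D(x)}{h(x)}<\infty .$$

We claim that $D\le2r$.

Fix $x$. Let $\psi$ and $u$ be as in Lemma 4.1 for the functional $Kf(x)$, the weight $h$, and the size $n_j$. Put $p=\psi^2h/n_j$, so that $\int p\le s(x)^2$. Use $\psi$ as a trial function in (1.3) and $u$ as a trial vector in (4.1), both for the weight $h^i$. This gives

$$-\int p\,\frac{h-h^i}{h^i}\ \le\ s^i(x)^2-s(x)^2\ \le\ \int p\,\frac{h^i-h}{h}.$$

Also $s^i\ge\sqrt q\,s$. Hence

$$|s^i(x)-s(x)|\le\frac{\beta}{s(x)}\int p\,\frac{|h^i-h|}h,\qquad \beta=\frac1{q(1+\sqrt q)}<1 .$$

Minkowski's inequality now yields $\big(\sum_i(s^i-s)^2\big)^{1/2}\le\beta\rho s$. Since $h=m+3s$,

$$D\le2\sigma+3\beta\rho s .$$

Dividing by $h\ge3\sigma+3s$ shows that $\rho\le\max(2/3,\beta\rho)$. Thus $\rho\le2/3$, and $D\le2r$ as claimed.

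*Step 2: the effect of one point on the rule.* Let $\Delta_i=\Psi^i-\Psi$. The optimality conditions for the two convex problems are

$$2a\int h\langle\Psi,\Delta_i\rangle+b(\Psi^i)-b(\Psi)\ge0,\qquad -2a\int h^i\langle\Psi^i,\Delta_i\rangle+b(\Psi)-b(\Psi^i)\ge0 .$$

Adding them gives $\int h^i|\Delta_i|^2\le\int(h-h^i)\langle\Psi,\Delta_i\rangle$. By the Cauchy–Schwarz inequality and $h^i\ge qh$,

$$\int h|\Delta_i|^2\le q^{-2}\int|\Psi|^2\frac{(h-h^i)^2}h .$$

Put $Z=\int|\Psi|^2r$. Summing over $i$, and using $D\le2r$ and $r\le h/3$, we get

$$\sum_i\int h|\Delta_i|^2\le\frac{4}{3q^2}Z=\frac{108}{49}Z. \tag{4.7}$$

*Step 3: averaging.* The Mecke equation gives

$$E\int|\Psi|^2(E\hat g-\hat g)=E\sum_i\int k_i\big(|\Psi^i|^2-|\Psi|^2\big).$$

Now $\big||\Psi^i|^2-|\Psi|^2\big|\le2|\Psi||\Delta_i|+|\Delta_i|^2$. By (4.5) and (4.7),

$$2\sum_i\int|k_i||\Psi||\Delta_i|\le2\Big(\int|\Psi|^2\frac{\sigma^2}h\Big)^{1/2}\Big(\frac{108}{49}Z\Big)^{1/2}\le\frac{12}7Z .$$

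Since $|k_i|\le h/9$, we also have

$$\sum_i\int|k_i||\Delta_i|^2\le\frac{12}{49}Z .$$

The two bounds add to $\frac{96}{49}Z$. It follows from (4.6) that

$$E\int|\Psi|^2(g-h)\le\Big(\frac{96}{49}-2\Big)EZ\le0 .$$

Averaging over the earlier processes completes the proof. ∎

**Proof of Theorem 2.1.** The first inequality in (b) is Lemma 4.3 with $j=J$. It bounds the left side of (2.1) by

$$E\min_\Psi\Big\{a\int|\Psi|^2\hat h+b(\Psi)\Big\}.$$

Inserting a fixed $\Psi$ shows that (2.1) follows from (a).

To prove (a), write $h=h^\circ$ and $s=s_h^n$, so that $h-g=20\varepsilon^{-1/2}s$. Apply Lemma 4.3 to the rule for $Kf(x)$ at stage $j<J$. Since $N_j$ is independent of $h_j$,

$$E(\hat g_j-g)^2\le Es_j^2\qquad\text{and}\qquad E\sigma_j^2\le2Es_j^2 .$$

Also $\max(\hat g_j,G_0)\le g+|\hat g_j-g|$ and $1+3\sqrt2<6$. Therefore

$$Eh_{j+1}\le g+6(Es_j^2)^{1/2}+3(Es_{j+1}^2)^{1/2}. \tag{4.8}$$

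In particular, $\theta_j=\max\{1,\sup_xEh_j/h\}$ is finite for each $j$.

By (1.3), $Es_j^2$ is at most the squared standard error for the weight $\theta_jh$ and size $n_j$. So (1.4) gives

$$Es_j^2\le2^{J-j}\theta_j\,\varepsilon^{-1}s^2=2^{J-j}\theta_j\Big(\frac{h-g}{20}\Big)^2 .$$

With $k=J-j$, inequality (4.8) becomes

$$\theta_{j+1}\le\max\Big\{1,\ \frac{6\sqrt{2^k\theta_j}+3\sqrt{2^{k-1}\theta_{j+1}}}{20}\Big\}. \tag{4.9}$$

Let $\Theta_k=2^{2^k+k-1}$. We show by induction that $\theta_j\le\Theta_{J-j}$.

To start, put $\vartheta=\sup\omega/s$, which is finite by (4.3). Since $h\ge s$, we have $\int\omega^2/h\le\vartheta B$. Then (4.3) gives $\vartheta^2\le1+nB\vartheta$, and so $\vartheta\le1+nB$. By (1.1),

$$h_0\le G+3\omega\le g+5\omega\le(1+nB)h. \tag{4.10}$$

The choice of $J$ ensures that $1+nB\le\Theta_J$.

Next suppose that $\theta_j\le\Theta_k$ but $\theta_{j+1}>\Theta_{k-1}$. Dividing (4.9) by $\theta_{j+1}>1$ gives

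$$20\le\frac{6\sqrt{2^k\Theta_k}}{\Theta_{k-1}}+3\sqrt{\frac{2^{k-1}}{\Theta_{k-1}}}\le6\sqrt8+3<20 .$$

This contradiction completes the induction. Since $\Theta_0=1$, we have $Eh_J\le h$. ∎

**Proof of Theorem 2.2.** Given $\hat h$, the risk is at most

$$\frac1{n'}\int|\hat\Psi|^2g+b_L(\hat\Psi)$$

in both sampling models. In the Poisson model, (2.1) bounds its expectation by $V_{h^\circ}^{n'}(L)$. By (1.4), this is at most $(n/n')V_{h^\circ}^n(L)$.

For a random sample, extend the reserve to an infinite independent sequence. On the event that the reserve suffices, $\hat h$ agrees with the weight computed from genuine Poisson processes. This event therefore contributes at most $(n/n')V_{h^\circ}^n(L)$.

The total Poisson size has mean below $\varepsilon n$. By Chernoff's inequality, it exceeds $2\varepsilon n$ with probability at most $e^{-\varepsilon n/3}$. In that case we use $h_0\ge g$, and (4.10) bounds the conditional risk by $(1+nB)(n/n')V_{h^\circ}^n(L)$. Finally, $n'\ge(1-2\varepsilon)n$. ∎

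**Proof of Theorem 2.3.** (a) Put $\tau=20/\sqrt\varepsilon$ and $A=4+\tau^2/\lambda^2$. If $g\le2h$, then

$$g+\tau s_{Ah}\le\big(2+\sqrt{A(A-4)}\big)h\le Ah .$$

Lemma 4.2 gives $h^\circ\le Ah$. Apply Theorem 2.2 and (1.4).

(b) We may assume that $V=V_h^n(\ell)>0$. With $u$ as in Lemma 4.1, put $v=u/\sqrt V$. By (4.2),

$$v\in\mathcal D,\qquad \ell(v)=\sqrt V,\qquad n\int\frac{(Kv)^2}h\le1,\qquad \lambda|Kv|\le h .$$

Thus $f_0$ and $f_0+\lambda v$ both lie in $\mathcal F(h)$. In either sampling model, the Kullback–Leibler divergence of the second law from the first is at most $n\lambda^2\int(Kv)^2/h\le1$. Now (4.4) gives the lower bound $\lambda^2V/(8e)\ge\lambda^2V/22$. ∎

**Proof of Theorem 2.4.** Take $n=1$; other values follow on replacing $K$ by $K/n$. Let $\mathcal X=\{1,\dots,M\}\times\{+,-\}$ with counting measure. For $f=(\theta,a_1,\dots,a_M)\in[0,1]^{M+1}$, set

$$Kf(j,+)=a_j+\theta,\qquad Kf(j,-)=a_j,\qquad \ell(f)=\theta .$$

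Let $\theta$ be $0$ or $\theta_1=1/(10\sqrt M)$, and let the $a_j$ be independent fair Bernoulli variables. Each pair of counts then has law

$$P_\theta=\tfrac12\,\mathrm{Poi}(\theta)\otimes\delta_0+\tfrac12\,\mathrm{Poi}(1+\theta)\otimes\mathrm{Poi}(1).$$

Since $P_0\ge\frac12\mathrm{Poi}(1)\otimes\mathrm{Poi}(1)$, summation of the Poisson series gives, for $\theta\le1$,

$$\chi^2(P_\theta,P_0)\le e^2\big[(1-e^{-\theta})^2+e^{-2\theta}(e^{\theta^2}-1)\big]+e^{\theta^2}-1\le25\theta^2 .$$

By Pinsker's inequality, the two $M$-fold products are within total variation $8^{-1/2}$.

Now condition the prior on the event that $S=\{j:a_j=0\}$ has at least $M/4$ elements. By Hoeffding's inequality, its complement has probability at most $e^{-M/8}\le e^{-2}$. The conditioned mixtures are thus within total variation $8^{-1/2}+2e^{-2}<2/3$. By (4.4), any estimator has risk at least $\theta_1^2/12=1/(1200M)$ at some $f$ in their supports.

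At this $f$, the observation in a single cell shows that $s_h^2\le h$. Hence $h_\tau\le g+\tau\sqrt{h_\tau}$, and so $h_\tau\le2g+\tau^2$. The average over $j\in S$ of the differences between the two cells is unbiased for $\theta$ throughout $\mathcal F$. Using it in (1.3) gives

$$V_{h_\tau}(\ell)\le\frac{2\theta_1+2\tau^2}{|S|}\le\frac{8(\tau^2+M^{-1/2})}M .$$

∎

**Proof of Corollary 3.1.** The weights $h^\circ\le(1+\tau)G$ are uniformly bounded. Suppose that the essential supremum of $s_{h^\circ}^n$ does not tend to zero. By (4.1), along a subsequence there are $v_n\in\mathcal D$ with $\int(Kv_n)^2\to0$ and with the essential supremum of $|Kv_n|$ bounded below.

Pass to a further subsequence converging uniformly to $v$. Then $Kv=0$ almost everywhere. Consequently $|Kv_n|\le\|v_n-v\|_\infty\to0$ almost everywhere, a contradiction.

Since $g\ge\min f>0$, it follows that $h^\circ\le(1+\eta_n)g$ almost everywhere, with $\eta_n\to0$. Apply Theorem 2.2 and (1.4). ∎

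**Proof of Corollary 3.2.** By (1.3), $nV^n_{h^\circ}(L)\le\int|\Psi_0|^2h^\circ$. As $h^\circ\le(1+\tau)G$, it suffices by dominated convergence to show that $s^n_{h^\circ}\to0$ almost everywhere.

Let $\mathcal D_0=\{v\in\mathcal D:Kv=0\text{ a.e.}\}$. By (4.1) and compactness,

$$\limsup_ns^n_{h^\circ}(x)\le\sup_{v\in\mathcal D_0}|Kv(x)| .$$

The set $\mathcal D_0$ is separable, so the right side vanishes almost everywhere. ∎

**Proof of Corollary 3.3.** Integrating (3.1) over $y$ shows that $G$ is bounded. So $h=g+\delta$ is a weight. Since $g\ge0$, (3.1) also gives

$$g(x+y)\le2g(x)+C_0|y|^\gamma .$$

Use in (1.3) the uniform kernel on the cube of side $w=n^{-1/(\gamma+d)}$ centered at $x$. Its bias is at most $Cw^\gamma=C\delta$. Its variance is at most $Ch(x)/(nw^d)=C\delta h(x)$. Thus $s_h\le C_1h$, where $C_1\ge1$ depends only on $C_0,\gamma,d$. Theorem 2.3(a) gives the upper bound throughout $\mathcal F(h)$.

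For the lower bound, put $f_0=(1-\delta)f+\delta f_1$ and $h'=Kf_0$. Then $h/2\le h'\le h$, and $f_0+\lambda\mathcal D\subset\mathcal F$ by convexity. Moreover,

$$s_{h'}\le2C_1h',\qquad \mathcal F(h')\subset\mathcal F(h),\qquad V_{h'}\ge V_h/2 .$$

Apply Theorem 2.3(b) to $h'$, with $\lambda$ replaced by $\min\{\lambda,1/(2C_1)\}$. ∎
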